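# Approximate Equilibria in Multidimensional Congestion Games: Exact Thresholds and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted congestion games with linear costs always have a pure-strategy Nash equilibrium (PSNE). We determine exactly how much of this guarantee survives in $k$-dimensional congestion games ($k$-DCGs), where demands are vectors. For all $n\ge k\ge2$, we find the least $\alpha$ such that every $n$-player $k$-DCG with linear costs has an $\alpha$-approximate PSNE. When $k$ divides $n$, this threshold is $1/\big(1-(1-1/k)^{k/n}\big)$, which is about $0.72n$ already for $k=2$. We also find the exact threshold for arbitrary nondecreasing costs. It is larger by at most $1/(k-1)$, so from two dimensions on, linear costs are essentially as unstable as any nondecreasing costs. Improvement dynamics converge at each threshold. Deciding existence is NP-complete at every factor below the second threshold. With linear costs and just two unit demand vectors, it is NP-complete up to the factor $n/(4\log_2 n)$. Lastly, we compute an $n$-approximate PSNE in polynomial time for linear and, more generally, subadditive costs. This guarantee is within a factor of $1.39$ of the best possible.

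## 1 INTRODUCTION

In a congestion game, each player picks a set of resources and pays for the load on them. When all players create the same load, a pure-strategy Nash equilibrium (PSNE) exists [Rosenthal, 1973]. Much of the later literature asks how far this stability extends to players who differ, first in one parameter and then in several.

When each player has a scalar weight, a PSNE exists for linear costs [Fotakis et al., 2005] and for exponential costs, and essentially only for these [Harks and Klimm, 2012]. In general, deciding existence is NP-complete [Dunkel and Schulz, 2008]. The standard remedy is an $\alpha$-PSNE, in which no player can reduce their cost by a factor of more than $\alpha$. For polynomial costs of degree $\delta$, a $\delta$-PSNE exists however many players there are [Caragiannis and Fanelli, 2021]. For fixed degree, a constant factor is achievable in polynomial time [Caragiannis et al., 2015]. For arbitrary nondecreasing costs and $n$ players, Christodoulou et al. [2023] prove that an $n$-PSNE exists, and they give step costs that force a factor of about $n/\ln n$.

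In a $k$-dimensional congestion game ($k$-DCG), each player has a vector of demands. Klimm and Schütz [2022] show that only certain affine and exponential families of costs guarantee a PSNE. Irfan, Chan, and Soundy [2024] begin the computational study of these games. They give hardness results and exact algorithms, and they extend the factor $n$ to every dimension. They also analyze learning dynamics for the linear costs $a_r[\mathbf z\cdot\mathbf x]+b_r$.

In those linear games, all resources weigh the dimensions by the same vector $\mathbf z$, so the game is in effect one-dimensional. Applications seldom have this property. A truck is worth more cars on a climb than on a flat road, and one server may be short of memory while another is short of bandwidth. This raises the questions studied here. *How close to equilibrium can a truly multidimensional game be brought? Do simple cost functions help, as they do in one dimension?* To our knowledge, for linear costs with resource-specific coefficient vectors, nothing was known between the failure of exact equilibria and the factor $n$. (Siialov et al. [2026] study resource-dependent weights, but they scale each player's cost by that weight, and affine costs then admit an exact potential.)

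### Our Contributions

We answer the first question exactly, for every $n$ and every $k\ge2$. The answer to the second is that simple costs improve the existence guarantee by at most an additive $1$, but they do allow efficient computation. Table 1 lists the results.

**Table 1:** Results for $2\le k\le n$. Here $\kappa_k=1/\big(k\ln\frac{k}{k-1}\big)$, so $\kappa_2\approx0.721$, $\kappa_3\approx0.822$, and $\kappa_k\uparrow1$.

| Costs | An $\alpha$-PSNE always exists if and only if | Deciding existence is NP-complete for | Polynomial-time guarantee |
|---|---|---|---|
| Linear | $\alpha\ge\alpha_{\rm lin}$, where $\kappa_kn\le\alpha_{\rm lin}\le\kappa_kn+1$ | $\alpha\le n/(4\log_2n)$ | $\alpha=n$ |
| Nondecreasing | $\alpha\ge\alpha_{\rm mon}$, where $\alpha_{\rm lin}\le\alpha_{\rm mon}\le\alpha_{\rm lin}+\frac1{k-1}$ | $\alpha<\alpha_{\rm mon}$ | $\alpha=n$ if subadditive |

We first construct games with no approximate equilibrium below the thresholds (Section 3) and then prove hardness (Section 4). For unit demand vectors, Irfan et al. [2024] prove hardness of exact PSNE with $k=n$ and general costs. We need only $k=2$ and linear costs, and we obtain a nearly linear gap. The matching existence results use potential functions whose player weights come from a draft among the dimensions (Section 5). The algorithm is in Section 6.

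## 2 PRELIMINARIES

A $k$-DCG has players $N=\{1,\dots,n\}$ and a set $R$ of $m$ resources. Player $i$ has a strategy set $S_i\subseteq2^R\setminus\{\emptyset\}$ and a demand vector $\mathbf d_i=(d_{i1},\dots,d_{ik})\in\mathbb Z_{\ge0}^k$. For $U\subseteq N$, let $\mathbf d(U)=\sum_{i\in U}\mathbf d_i$. Resource $r$ has a cost function $c_r:\mathbb R^k_{\ge0}\to\mathbb R_{\ge0}$. Under a profile $\mathbf s$, the users of $r$ are $N_r(\mathbf s)=\{i:r\in s_i\}$, and player $i$ pays
$$\pi_i(\mathbf s)=\sum_{r\in s_i}c_r\big(\mathbf d(N_r(\mathbf s))\big).$$

All our costs are *nondecreasing*: $\mathbf x\le\mathbf y$ coordinatewise implies $c_r(\mathbf x)\le c_r(\mathbf y)$. We use the following special cases.

- *Linear* costs: $c_r(\mathbf x)=\mathbf a_r\cdot\mathbf x+b_r$ with $\mathbf a_r\ge\mathbf 0$ and $b_r\ge0$. The vectors $\mathbf a_r$ need not be parallel.
- *Step* costs: $c_r(\mathbf x)$ is a given constant if $\mathbf x$ is at least a given vector, and $0$ otherwise.
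- $k$-*class* games ($k$-CCGs): each demand vector has exactly one positive coordinate, called the player's class.

**Definition 1.** *($\alpha$-PSNE) Let $\alpha\ge1$. A move of player $i$ from $s_i$ to $s_i'$ is $\alpha$-improving if $\pi_i(\mathbf s)>\alpha\,\pi_i(s_i',\mathbf s_{-i})$. A profile with no $\alpha$-improving move is an $\alpha$-PSNE.*

### The Two Thresholds

Let $2\le k\le n$. Write $n=n_1+\dots+n_k$ with parts that differ by at most one, and define
$$G(q)=\sum_{i=0}^{n-1}q^{\lfloor i/k\rfloor}=\sum_{\ell=1}^k\sum_{t=0}^{n_\ell-1}q^t,\qquad F(q)=(1-q)G(q)=\sum_{\ell=1}^k(1-q^{n_\ell}).$$

**Definition 2.** *(Thresholds) The number $\alpha_{\rm lin}=\alpha_{\rm lin}(n,k)$ is the solution $\alpha>1$ of $G(q)=\alpha$ with $q=1-1/\alpha$. The number $\alpha_{\rm mon}=\alpha_{\rm mon}(n,k)$ is the solution $\alpha>1$ of $G(q)=\alpha$ with $q=\alpha/(\alpha+1)$.*

The two equations say $F(q)=1$ and $F(q)=q$, respectively. On $[0,1]$, the function $F$ decreases strictly from $k$ to $0$, so each equation has a unique root. Both thresholds lie in $[k,n]$ because $k\le G\le n$. The monotonicity of $F$ also shows that, in either case,
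$$G(q)>\alpha\quad\text{whenever }\alpha\text{ is below the threshold.}\tag{1}$$
If $k$ divides $n$, then $\alpha_{\rm lin}=1/\big(1-(1-1/k)^{k/n}\big)$.

Our main theorem combines Theorems 6, 7, 12, and 13 below.

**Theorem 3.** *Let $2\le k\le n$ and $\alpha\ge1$.*

*(a) Every $n$-player $k$-DCG with linear costs has an $\alpha$-PSNE if and only if $\alpha\ge\alpha_{\rm lin}(n,k)$.*

*(b) Every $n$-player $k$-DCG with nondecreasing costs has an $\alpha$-PSNE if and only if $\alpha\ge\alpha_{\rm mon}(n,k)$.*

Both thresholds equal $n$ when $k=n$. For $k>n$ the answer is still $n$, because unused dimensions can be added to any game and an $n$-PSNE always exists [Irfan et al., 2024, Theorem 14].

**Lemma 4.** *We have $\kappa_kn\le\alpha_{\rm lin}\le\kappa_kn+1$ and $\alpha_{\rm mon}\le\alpha_{\rm lin}+\frac1{k-1}$.*

*Proof.* Let $\alpha=\alpha_{\rm lin}$ and $q=1-1/\alpha$. By convexity, $k-1=\sum_\ell q^{n_\ell}\ge kq^{n/k}$. Hence $q\le e^{-1/(\kappa_kn)}\le\kappa_kn/(\kappa_kn+1)$, which gives $\alpha\le\kappa_kn+1$.

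Next, let $y_i=\frac1\alpha\sum_{j=0}^{i-1}q^{\lfloor j/k\rfloor}$, so that $y_0=0$ and $y_n=1$. For $0\le i<n$ and $t=\lfloor i/k\rfloor$, we have $y_i\ge y_{kt}=k(1-q^t)$. Therefore
$$\alpha(y_{i+1}-y_i)=q^t\ge1-y_i/k.\tag{2}$$
Dividing by the right-hand side and summing over $i$ gives $n\le\alpha\int_0^1\frac{dy}{1-y/k}=\alpha/\kappa_k$.

By (2), every term of $G(q)$ is at least $1-1/k$. Thus
$$-F'(q)=\sum_\ell n_\ell q^{n_\ell-1}\ge n(1-1/k)\ge\alpha(1-1/k).$$
Put $\alpha'=\alpha+\frac1{k-1}$ and $q'=\alpha'/(\alpha'+1)$. Then $q'-q=\frac{k}{(k-1)\alpha(\alpha'+1)}$. Since $F$ is concave, $F(q')\le1-\frac1{\alpha'+1}=q'$. Hence $\alpha_{\rm mon}\le\alpha'$. $\square$

**Corollary 5.** *Take any class of nondecreasing costs that contains the linear ones, such as the polynomials of degree at most $\delta\ge1$ with nonnegative coefficients. Its existence threshold lies between $\kappa_kn$ and $\kappa_kn+2$.*

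## 3 NONEXISTENCE OF APPROXIMATE EQUILIBRIA

### LINEAR COST FUNCTIONS

Suppose the cost of a resource depends only on coordinate $\ell$. A class-$\ell$ player can make this resource expensive, while other classes and much lighter players can use it almost without affecting it. We arrange that, in every profile, some player pays for all the costs that others can impose in this way and could escape all of them in one move.

**Theorem 6.** *For every $\alpha<\alpha_{\rm lin}(n,k)$, some $n$-player $k$-CCG with linear costs has no $\alpha$-PSNE.*

*Proof.* We may assume $\alpha>1$. Let $q=1-1/\alpha$.

*Labels.* Let $\mathcal C$ be the set of simple directed cycles of length at least two in the complete digraph on $N$. Mark one arc of each cycle. A *label* is a vector $u\in\{0,1\}^{\mathcal C}$. For $i\ne j$, say that $(i,u)$ *evades* $(j,v)$ if the following holds for every cycle $C$ containing the arc $(i,j)$:
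$$u_C\ne v_C\ \text{ if }(i,j)\text{ is the marked arc of }C,\qquad u_C=v_C\ \text{ otherwise.}$$
Whenever each player holds a label, two facts hold.

1. *Any player can change label so as to evade all the others.* A cycle has at most one arc leaving $i$, so each bit of $i$'s label is constrained at most once.
2. *Some player evades nobody.* Otherwise the evasion relation contains a cycle $C$. The bit indexed by $C$ would then change exactly once around $C$, which is impossible.

*The game.* The players are the pairs $(\ell,t)$ with $1\le\ell\le k$ and $0\le t<n_\ell$. Player $j=(\ell,t)$ has class $\ell$ and demand $W^t$, where $W$ is a large integer. Set $\gamma_j=q^t$. Say that $j$ *covers* a player $i\ne j$ unless $j$ has the same class as $i$ and a smaller demand.

For each player $j=(\ell,t)$ and each label $v$, create a resource $r_{j,v}$ with cost $\gamma_jx_\ell/W^t$. Player $i$ has one strategy for each label $u$, namely
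$$\{r_{i,u}\}\cup\{r_{j,v}: j\text{ covers }i\text{ and }(i,u)\text{ does not evade }(j,v)\}.$$
Every user of $r_{j,v}$ other than $j$ has another class or a demand of at most $W^{t-1}$. So the cost of $r_{j,v}$ lies in $[\gamma_j,\gamma_j+n/W]$ if $j$ plays $v$, and in $[0,n/W]$ otherwise.

*An improving move.* Given any profile, let $i=(\ell,t)$ be a player who evades nobody. This player pays at least
$$\gamma_i+\sum_{j\text{ covers }i}\gamma_j=G(q)-(1+q+\dots+q^{t-1})=G(q)-\alpha+\alpha\gamma_i.$$
After switching to a label that evades everyone, $i$ pays at most $\gamma_i+mn/W$. By (1), $G(q)-\alpha>0$, and $m$ does not depend on $W$. The move is therefore $\alpha$-improving once $W>\alpha mn/(G(q)-\alpha)$. $\square$

Each cycle above carries a matching-pennies game in the style of Jordan [1993]. The two facts about labels form a multipartite, and much easier, analogue of the digraphs of Anbalagan et al. [2015], which have no short cycles although every small set of vertices is dominated.

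The construction has two immediate variants.

- *Unit demands.* Take two balanced classes with unit demands, give $r_{j,v}$ the cost $x_\ell$ for $j$'s class $\ell$, and let each player cover only the other class. This game has no $\alpha$-PSNE for $\alpha<1+\lfloor n/2\rfloor$.
- *Exponential costs.* Give $r_{j,v}$ the cost $\gamma_j\exp\big(\sqrt W(x_\ell/W^t-1)\big)$. As $W\to\infty$, this again tends to $\gamma_j$ if $j$ plays $v$ and to $0$ otherwise. So Theorem 6 also holds for exponential costs with resource-specific exponents.

### GENERAL COST FUNCTIONS

Step costs give a slightly larger factor with a far smaller game. Inside each class, we use power-of-two demands and geometric costs, adapting the one-dimensional example of Christodoulou et al. [2023]. We then join the classes in a token ring, reminiscent of Dijkstra [1974], in which each player also pays for all the other classes.

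We need one gadget. Choose a set $Q$ of players with nonzero demands and, for each of them, some of their strategies. A *guard* with penalty $P$ is a new resource placed in exactly those strategies. It costs $P$ if $\mathbf x\ge\mathbf d(Q)$ and $0$ otherwise. Thus it *fires*, charging $P$ to each member of $Q$, exactly when all of them play a chosen strategy.

**Theorem 7.** *For every $1\le\alpha<\alpha_{\rm mon}(n,k)$, some $n$-player $k$-CCG with step costs, two strategies per player, and fewer than $4n$ resources has no $\alpha$-PSNE.*

*Proof.* Let $q=\alpha/(\alpha+1)$. Class $\ell$ has a *leader* with demand $2^{n_\ell}$ and value $\gamma=1$. For each $t=1,\dots,n_\ell-1$, it also has a player with demand $2^t$ and value $\gamma=q^t$. The values of all players sum to $G(q)$. Number the players $1,\dots,n$ class by class, in decreasing order of demand within each class. Let $h(j)$ be the leader of $j$'s class.

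For each player $j$, of class $\ell$ say, and each $b\in\{0,1\}$, create a resource $r_{j,b}$. It costs $\gamma_j$ if $x_\ell$ is at least the total demand of the set $\{j,h(j)\}$, and $0$ otherwise. Each player $i$ chooses a bit $b_i$. Strategy $b$ of player $i$ consists of
$$r_{j,1-b}\ \ (j<i),\qquad r_{i,b},\qquad r_{j,b}\ \ (j>i\text{ and }h(j)\ge i).$$
Apart from $j$ and $h(j)$, the only class-$\ell$ players who can use $r_{j,b}$ come after $j$. Their total demand is less than that of $j$. Hence $r_{j,b}$ has positive cost exactly when $b_j=b_{h(j)}=b$.

Let $M=2n^2$. For each $j=3,\dots,n$ and each bit $b$, add a guard on the event $(b_1,b_{j-1},b_j)=(b,1-b,b)$ with penalty $M^{n+1-j}$. Now consider any profile.

*Case 1: a guard with index $j$ fires.* Player $j$ pays at least $M^{n+1-j}$ and takes part only in the guards with indices $j$ and $j+1$. After flipping $b_j$, this player pays at most $M^{n-j}+n\le(n+1)M^{n-j}$. Since $M/(n+1)>n>\alpha$, the move is $\alpha$-improving.

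*Case 2: no guard fires.* The players whose bit equals $b_1$ then form a prefix of $1,\dots,n$. So there are $i$ and $b$ such that the players before $i$ play $1-b$, while $i$ and all later players play $b$. Flipping $b_i$ preserves the prefix property, so no guard fires after that move either.

Before the move, every resource $r_{j,\cdot}$ with $j\ne i$ in $i$'s strategy has positive cost. The resource $r_{i,b}$ has positive cost exactly when $i$ is a leader. If $i$ is a leader, then by (1) it pays $G(q)>\alpha=\alpha\gamma_i$. If $i$ is not a leader and has demand $2^t$, it pays
$$G(q)-(q+\dots+q^t)=G(q)-\alpha(1-q^t)>\alpha q^t=\alpha\gamma_i.$$
After the move, $r_{i,1-b}$ is the only resource of $i$ with positive cost, so $i$ pays $\gamma_i$. The move is $\alpha$-improving. $\square$

## 4 COMPUTATIONAL COMPLEXITY

In this section, strategies are listed explicitly and $\alpha=\alpha(n)\ge1$ is a rational number computable in time polynomial in $n$. Membership in NP is then immediate. Both reductions are from 3SAT. They produce a game with an exact PSNE if the formula is satisfiable, and a game with no $\alpha$-PSNE otherwise. Enforcing constraints by widely separated costs is a standard device [Skopalik and Vöcking, 2008, Christodoulou et al., 2023].

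The first result shows that the decision problem is hard as soon as existence is no longer guaranteed. Its reduction adds no players to the game of Theorem 7, so it loses nothing in the factor.

**Theorem 8.** *Fix $k\ge2$ and suppose $\alpha(n)<\alpha_{\rm mon}(n,k)$ for all $n\ge k$. It is NP-complete to decide whether a $k$-CCG with step costs has an $\alpha(n)$-PSNE.*

*Proof.* Index the variables by $2,\dots,n$, adding unused ones so that $n\ge k$. Start from the game of Theorem 7, whose numbers have polynomially many bits. A player pays at most $n+(n-2)M^{n-2}\le M^{n-1}$ for the resources of that game.

Give player $1$ a new strategy *check*. Give each player $j\ge2$ two new strategies, *true* and *false*. The new strategies contain none of the old resources. Add guards on the following events.

- For each clause: player $1$ checks and the players of the clause's variables falsify it. The penalty is $M^{n+1}$.
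- For each $j\ge2$: player $1$ checks and $j$ plays a bit. The penalty is $M^{n+1}$.
- For each $j\ge2$: player $1$ plays a bit and $j$ plays a truth value. The penalty is $M^n$.

If the formula is satisfiable, then *check* together with a satisfying assignment gives every player cost $0$. This is a PSNE.

Suppose the formula is unsatisfiable, and consider any profile. If player $1$ checks, it pays at least $M^{n+1}$, whereas a bit would cost at most $nM^n$. If player $1$ plays a bit and some $j$ plays a truth value, then $j$ pays at least $M^n$, whereas a bit would cost at most $M^{n-1}$. Both ratios exceed $n>\alpha$. If all players play bits, the move from Theorem 7 is still $\alpha$-improving, because no new guard fires before or after it. $\square$

### VARIANT: LINEAR COSTS AND UNIT DEMAND VECTORS

**Theorem 9.** *Suppose $\alpha(n)\le n/(4\log_2n)$ for all $n\ge16$. It is strongly NP-complete to decide whether a $2$-CCG with linear costs and demands in $\{(1,0),(0,1)\}$ has an $\alpha(n)$-PSNE.*

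*Proof.* A *signal* of strength $g$ for a class-$\ell$ player is a resource with cost $gx_\ell$. It lies in one strategy of that player, which *sends* it. Otherwise it lies only in strategies of players of the other class, which *hear* it. Thus it costs $g$ when it is sent and $0$ when it is not.

Choose $n\ge16$ so that $n/2$ exceeds the number of variables plus clauses. Let $B=\lfloor n/(4\log_2n)\rfloor$, so that $\alpha<B+1$, and let $H=5B(B+1)$. Let $D$ be the least positive odd integer with $2^D\ge B$. Then $2^D<4B\le n$, and hence $2BD\le n/2$. The players are as follows.

- A *variable player* (class 1) has one strategy for each truth value. Each sends a signal of strength $(B+1)H$.
- A *clause player* (class 2) has one strategy for each literal, which hears the signal of the value that falsifies this literal. A further strategy, *fail*, sends a signal of strength $H$.
- The *judge* (class 1) forms layer $0$. Its strategy $b\in\{0,1\}$ sends a signal of strength $1$ and hears the strategy-$b$ signals of layer $D$. A third strategy, *accept*, hears all the *fail* signals.
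- *Layer* $y$, for $1\le y\le D$, has $2B$ players, of class 2 if $y$ is odd and class 1 if $y$ is even. Strategy $b\in\{0,1\}$ of such a player sends a signal of strength $2^{y-1}/B$ and hears the strategy-$(1-b)$ signals of layer $y-1$.

Dummy players, each with a single free strategy, bring the total to $n$. All numbers are polynomially bounded.

Suppose the formula is satisfiable. Let the variable players follow a satisfying assignment, let each clause player choose a true literal, and let the judge accept. The clause players and the judge pay $0$, and the variable players are indifferent. The costs of a player in layer $y\ge1$ depend on no other players than those of layer $y-1$. Letting layers $1,\dots,D$ best-respond in order therefore gives a PSNE.

Suppose the formula is unsatisfiable and an $\alpha$-PSNE exists. Some clause is false, and its player must play *fail*, since each literal costs $(B+1)H$. So *accept* costs at least $H$, while a bit costs the judge at most $1+2^D\le5B$. The judge therefore plays a bit $b$.

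If all of layer $y-1$ plays $b$, its signals have total strength $2^{y-1}$. For each player in layer $y$, strategy $1-b$ then costs $B+1$ times as much as strategy $b$. By induction, every layer plays $b$. The judge now pays $1+2^D\ge B+1$ and would pay $1$ after switching bits. This is a contradiction. $\square$

## 5 EXISTENCE: A LEARNING DYNAMICS APPROACH

We now show that improvement dynamics converge at the two thresholds. We use approximate potentials [Chen and Roughgarden, 2009, Hansknecht et al., 2014, Giannakopoulos and Poças, 2023], and the following lemma is the standard argument.

**Lemma 10.** *Let $\lambda_1,\dots,\lambda_n>0$. Suppose that each cost function $c$ of the game has a function $\varphi:2^N\to\mathbb R$ with*
$$\lambda_i\,c(\mathbf d(U))\ \le\ \varphi(U)-\varphi(U\setminus\{i\})\ \le\ \alpha\lambda_i\,c(\mathbf d(U))\qquad\text{for all }i\in U\subseteq N.\tag{3}$$
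*Then every sequence of $\alpha$-improving moves is finite. In particular, an $\alpha$-PSNE exists.*

*Proof.* Let $\varphi_r$ be the function for $c_r$, and set $\Phi(\mathbf s)=\sum_r\varphi_r(N_r(\mathbf s))$. Suppose a move of $i$ turns $\mathbf s$ into $\mathbf s'$. Removing $i$ from $s_i$ lowers $\Phi$ by at least $\lambda_i\pi_i(\mathbf s)$. Placing $i$ on $s_i'$ then raises it by at most $\alpha\lambda_i\pi_i(\mathbf s')$. So an $\alpha$-improving move strictly lowers $\Phi$. $\square$

For fixed $\lambda$ and $\alpha$, condition (3) is preserved under nonnegative combinations of cost functions.

In one dimension, the usual choice of $\lambda_i$ is the player's weight. Here a single vector $\lambda$ must serve $k$ rankings of the players, and these may disagree completely. We obtain it from a round-robin picking sequence, as used in fair division.

**Procedure 1: Draft the Players**

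Let $\alpha$ be one of the two thresholds, with its $q$ from Definition 2. The draft proceeds in rounds $t=0,1,\dots$. In each round, the dimensions $\ell=1,\dots,k$ take turns picking a remaining player with the largest $d_{i\ell}$, until no player remains. A player $i$ picked in round $t$ gets
$$\lambda_i=q^t/\alpha.$$
Write $\lambda(U)=\sum_{i\in U}\lambda_i$. Every $\lambda_i$ is at most $1/\alpha$, and $\lambda(N)=G(q)/\alpha=1$. Let $L_{i\ell}=\{j:d_{j\ell}<d_{i\ell}\}$ be the set of players lighter than $i$ in dimension $\ell$.

**Lemma 11.** *For every player $i$ and dimension $\ell$:*

*(a) if $\alpha=\alpha_{\rm lin}$, then $\lambda(L_{i\ell})+\lambda_i\le\alpha\lambda_i$ and $1/\alpha\le\alpha\lambda_i$;*

*(b) if $\alpha=\alpha_{\rm mon}$, then $\lambda(L_{i\ell})+1/\alpha\le\alpha\lambda_i$ and $k/\alpha\le\alpha\lambda_i$.*

*Proof.* Let $i$ be picked in round $t$, so that $\alpha\lambda_i=q^t$. In rounds $0,\dots,t-1$, dimension $\ell$ picked $t$ players while $i$ was available. None of them lies in $L_{i\ell}\cup\{i\}$, so
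$$\lambda(L_{i\ell})+\lambda_i\le1-\frac{1-q^t}{(1-q)\alpha}.\tag{4}$$
Counting all $k$ players of round $0$ and one player from each of the rounds $1,\dots,t$ gives
$$\frac k\alpha+\frac{q(1-q^t)}{(1-q)\alpha}\le1.\tag{5}$$

In case (a), $(1-q)\alpha=1$, so (4) is the first claim. Inequality (5) becomes $(k-1)/\alpha\le q^{t+1}$. This implies the second claim because $k\ge2$.

In case (b), $(1-q)\alpha=q$ and $1/q=1+1/\alpha$. Then (4) gives
$$\lambda(L_{i\ell})\le1-(1-q^t)(1+1/\alpha)-q^t/\alpha=q^t-1/\alpha,$$
and (5) becomes $k/\alpha\le q^t$. $\square$

### LINEAR COST FUNCTIONS

**Theorem 12.** *In a $k$-DCG with linear costs, every sequence of $\alpha_{\rm lin}(n,k)$-improving moves is finite.*

*Proof.* Let $\alpha=\alpha_{\rm lin}$. It suffices to verify (3) for $c(\mathbf x)=1$ and for $c(\mathbf x)=x_\ell$. For the constant, take $\varphi(U)=\lambda(U)$. For $x_\ell$, write $w_j=d_{j\ell}$ and take
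$$\varphi(U)=\sum_{j\in U}\lambda_jw_j+\sum_{j,j'\in U,\ j<j'}\max\{\lambda_jw_{j'},\lambda_{j'}w_j\}.$$
(With $\lambda=w$, this would be the potential of Fotakis et al. [2005].) For $i\in U$,
$$\varphi(U)-\varphi(U\setminus\{i\})=\lambda_iw_i+\sum_{j\in U\setminus\{i\}}\max\{\lambda_iw_j,\lambda_jw_i\}.$$
This is at least $\lambda_i\sum_{j\in U}w_j$, which is the lower bound in (3).

For the upper bound, we use Lemma 11(a). If $j\notin L_{i\ell}$, then $w_i\le w_j$, so the maximum is at most $w_j/\alpha\le\alpha\lambda_iw_j$. If $j\in L_{i\ell}$, the maximum is at most $\lambda_iw_j+\lambda_jw_i$. The difference is therefore at most
$$\big(\lambda_i+\lambda(L_{i\ell})\big)w_i+\alpha\lambda_i\sum_{j\in U\setminus\{i\}}w_j\ \le\ \alpha\lambda_i\sum_{j\in U}w_j.\qquad\square$$

### GENERAL COST FUNCTIONS

**Theorem 13.** *In a $k$-DCG with nondecreasing costs, every sequence of $\alpha_{\rm mon}(n,k)$-improving moves is finite.*

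*Proof.* Let $\alpha=\alpha_{\rm mon}$. On the finitely many loads $\mathbf d(U)$, a cost $c_r$ is a nonnegative combination of the indicators of the sets $\{\mathbf x:c_r(\mathbf x)\ge\theta\}$. So it suffices to verify (3) for a nondecreasing $c$ with values in $\{0,1\}$.

Call $U$ *active* if $c(\mathbf d(U))=1$. Call $T\subseteq U$ *removable from* $U$ if $U\setminus T$ is active. Set $\varphi(U)=0$ for inactive $U$, and set
$$\varphi(U)=\frac1\alpha+\max\{\lambda(T):T\text{ is removable from }U\}$$
for active $U$.

Fix $i\in U$ and let $U'=U\setminus\{i\}$. If $U$ is inactive, so is $U'$, and all terms of (3) vanish. Suppose $U$ is active, and let $T$ attain the maximum for $U$. We must show that $\lambda_i\le\varphi(U)-\varphi(U')\le\alpha\lambda_i$.

*Case 1: $U'$ is inactive.* The difference is $1/\alpha+\lambda(T)\ge\lambda_i$. If $\mathbf d(T)\ge\mathbf d_i$, then $\mathbf d(U')\ge\mathbf d(U\setminus T)$ and $U'$ would be active. So in some dimension $\ell$, the total demand of $T$ is below $d_{i\ell}$. Then $T\subseteq L_{i\ell}$, and Lemma 11(b) bounds the difference by $\alpha\lambda_i$.

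*Case 2: $U'$ is active.* Adding $i$ to a set removable from $U'$ gives a set removable from $U$, so the difference is at least $\lambda_i$. For the upper bound there are three possibilities.

- If $i\in T$, then $T\setminus\{i\}$ is removable from $U'$, and the difference is at most $\lambda_i$.
- If $T\subseteq L_{i\ell}$ for some $\ell$, then $\varphi(U')\ge1/\alpha$ bounds the difference by $\lambda(T)\le\alpha\lambda_i$.
- Otherwise, $i\notin T$, and for each $\ell$ some $j\in T$ has $d_{j\ell}\ge d_{i\ell}$. Choosing one such player per dimension gives $T'\subseteq T$ with $|T'|\le k$ and $\mathbf d(T')\ge\mathbf d_i$. The set $U'\setminus(T\setminus T')$ has demand $\mathbf d(U\setminus T)-\mathbf d_i+\mathbf d(T')$, so it is active. Thus $T\setminus T'$ is removable from $U'$. By Lemma 11(b), the difference is at most $\lambda(T')\le k/\alpha\le\alpha\lambda_i$. $\square$

This completes the proof of Theorem 3.

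## 6 STRUCTURED COSTS: A POLYNOMIAL-TIME ALGORITHM

Convergence does not imply fast convergence. For arbitrary nondecreasing costs, finding an $\alpha$-PSNE is PLS-hard for every polynomial-time computable $\alpha$, even in unweighted games [Skopalik and Vöcking, 2008]. We therefore consider nondecreasing costs that are *subadditive*, meaning $c_r(\mathbf x+\mathbf y)\le c_r(\mathbf x)+c_r(\mathbf y)$. These include all linear costs and all $\ell_p$ norms of the load.

The algorithm fixes players one at a time, always choosing the player whose best option is most expensive. The other players revise their plans only when this cost reaches a new minimum, which limits the harm they can do to the players already fixed.

**Algorithm 1: Compute an $n$-PSNE**

1. Set $X\leftarrow\emptyset$ and $\tau\leftarrow\infty$.
2. While $X\ne N$:
   - (a) For each $j\notin X$, compute a best response $\sigma_j$ to $(s_h)_{h\in X}$ with all other players absent. Let $\mu_j$ be its cost.
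   - (b) Choose $i\notin X$ with the largest $\mu_i$.
   - (c) If $\mu_i<\tau$, set $\tau\leftarrow\mu_i$ and set $s_j\leftarrow\sigma_j$ for all $j\notin X$.
   - (d) Add $i$ to $X$.
3. Return $\mathbf s$.

**Theorem 14.** *For a $k$-DCG with nondecreasing subadditive costs, in any dimension, Algorithm 1 returns an $n$-PSNE after $n(n+1)/2$ best-response computations.*

*Proof.* Consider the iteration that adds $i$ to $X$, and let $\tau$ denote the value after its step (c). Then $\mu_i\ge\tau$. Players in $X$ never change strategy, and further players can only raise costs. So every strategy of $i$ costs at least $\tau$ against the final profile.

Consider the latest iteration, up to and including this one, in which step (c) made an update. It exists because the first iteration makes one. Let $X_0$ be the set $X$ at its start. Each player $j\notin X_0$ received its final strategy in that iteration or a later one, as a best response of cost at most $\tau$. Since costs are nondecreasing,
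$$\sum_{r\in s_j}c_r(\mathbf d_j)\le\tau\qquad\text{for all }j\notin X_0.$$
Player $i$ received $s_i$ in that very iteration, so $s_i$ costs at most $\tau$ against $X_0$. By subadditivity, each other player outside $X_0$ adds at most $\tau$ to this cost. Hence $\pi_i(\mathbf s)\le n\tau$, and $i$ has no $n$-improving move. $\square$

The running time is polynomial when strategies are listed and costs can be evaluated efficiently. It is also polynomial in network games, where step (a) consists of shortest-path computations. By Theorem 3 and Lemma 4, the factor $n$ is optimal for $k\ge n$. For every $k\ge2$, it is at most $2\ln2<1.39$ times the best factor that can be guaranteed.

## 7 CONCLUSION

We have found the exact existence thresholds for approximate PSNE in $k$-DCGs with $k\ge2$, for both linear and nondecreasing costs. A second demand dimension moves the threshold for linear costs from $1$ to about $0.72n$, and passing to arbitrary nondecreasing costs adds at most $1$. Any guarantee independent of $n$ for a class containing the linear costs must therefore restrict something else, such as the strategy sets or the demands.

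Three questions remain open.

- The tight linear games of Theorem 6 have size doubly exponential in $n$, while the polynomial-size games of Theorem 9 give $\Omega(n/\log n)$. What is the threshold for linear games of polynomial size?
- Our lower bounds use general strategy sets. Do network games have the same thresholds?
- For linear costs, can the factor $\alpha_{\rm lin}(n,k)$ itself be reached in polynomial time?
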